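\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\title[An Elementary Proof of Super Approximation]{An Elementary Proof of Neural Network Super Approximation with Linearly Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maiti, Michelle, and Yang proved that every function in $C([a,b]^d)$ can be approximated uniformly, to any accuracy, by a composition of networks that use the elementary universal activation function and have at most $10889d+10887$ nonzero parameters. Their proof rests on the Kolmogorov Superposition Theorem and on a univariate approximation theorem of Shen, Yang, and Zhang. We give a short, self-contained proof that needs neither. The Chinese Remainder Theorem stores the values of the target on a grid, and a one-line recursion produces $d+1$ points near the input, one of which must be a grid point. The approximant consists of $d+1$ evaluations of one network of width $2d+2$ and depth $4$, and it has at most $14d+20$ nonzero parameters.
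\end{abstract}

\maketitle

\section{Introduction}

In the classical universal approximation theorems \cite{C89,HSW89}, a network has to grow as the permitted error shrinks. Maiorov and Pinkus \cite{MP99} showed that a specially built activation function removes this need: one architecture, depending only on $d$, approximates every function in $C([a,b]^d)$ to every accuracy. This is the super approximation property. Yarotsky \cite{Y21} obtained it with elementary activation functions. Shen, Yang, and Zhang \cite{SYZ22} obtained it with $\mathcal{O}(d^2)$ nonzero parameters for a continuous function that they called the elementary universal activation function (EUAF).

Maiti, Michelle, and Yang \cite[Theorem 3.1]{MMY24} lowered the count to $10889d+10887$ by composing EUAF networks and evaluating the same networks repeatedly. Their argument invokes two substantial results. One is a refined form of the Kolmogorov Superposition Theorem (KST) \cite{K75,K57}. The other is the univariate theorem \cite[Theorem 6]{SYZ22}, whose proof involves the density of irrational windings on a torus, a partition of unity, and a multiplication network.

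Direct grid constructions are known when discontinuous activation functions are allowed, since the input can then be rounded to a grid point and the answer read from a table \cite{CWW26,FLWW26,Y21}. A continuous network cannot round every input, and the transition regions between cells are the main obstacle. These regions can be neglected in $L^p$ with $p<\infty$, where $8d+7$ nonzero parameters suffice for H\"older functions and a relative of the EUAF \cite{LSYZ26}. In the uniform norm, they have been handled by taking middle values among $3^d$ shifted copies of a network \cite{LSYZ21}, and by blending shifted copies with masks and approximate products \cite{CYZ26}. The fixed-size EUAF networks of \cite{LYZ26}, which also approximate first derivatives, have width up to $4^d(5d^2+8d+3)$.

The contribution of this paper is a proof of the theorem of \cite{MMY24} from uniform continuity and the Chinese Remainder Theorem alone, with the bound improved to $14d+20$. The key observation is the following. If $\rho(t)$ is the distance from $t$ to a one-dimensional grid, then one of $t+\rho(t)$ and $t-\rho(t)$ is a grid point. We therefore try the first and continue with the second, in all coordinates at once. Each coordinate can fail only once, so one of $d+1$ tries is a grid point. After the failed tries are penalized, the largest value read from the table approximates the target.

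We have not seen this recursion used before, but the other devices have precedents. The function $t-\rho(t)$ serves as a continuous substitute for the floor function in \cite{SYZ22,Y21}, and counting failures coordinate by coordinate goes back to Kolmogorov \cite{K57}. Our table is G\"odel's $\beta$-function \cite{G31}, which Fan, Li, Wang, and Wang \cite{FLWW26} applied to fixed-size networks with floor activations. We index it as in \cite{SYZ21,Y21}, and read it with a triangular wave of a reciprocal as in \cite{SYZ22}. The penalty is modeled on McShane's extension formula \cite{M34}. Iterates of a single ReLU network were studied in \cite{ZLZ23}, where the number of iterations grows with the accuracy.

Section~\ref{sec:prelim} fixes the notation and proves the two ingredients. Section~\ref{sec:main} proves the theorem and compares the resulting network with that of \cite{MMY24}.

\section{Preliminaries}\label{sec:prelim}

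The EUAF of \cite{SYZ22} is the $1$-Lipschitz function
\[
\sigma(t):=
\begin{cases}
\left|t-2\lfloor\frac{t+1}{2}\rfloor\right|=\operatorname{dist}(t,2\Z), & t\ge0,\\[2pt]
t/(1+|t|), & t<0.
\end{cases}
\]
Univariate functions act on vectors entry by entry. An EUAF network of depth $L$ is a map $\LL_L\circ\sigma\circ\LL_{L-1}\circ\dots\circ\sigma\circ\LL_0$, where each $\LL_i$ is affine. Its width is the size of its largest hidden layer, and its parameters are the weights and biases of the $\LL_i$. A composition of EUAF networks is assembled from such networks and affine maps. We count parameters as in \cite{MMY24}: a network that is evaluated several times contributes its parameters once.

The following identities are immediate from the definition, the last one because $\sigma(1+t)=1-|t|$ for $|t|\le1$:
\begin{align}
t&=\sigma(t), && 0\le t\le1, \label{eq:id}\\
1/t&=1+\sigma(1-t), && t\ge1, \label{eq:inv}\\
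\max\{t,0\}&=\sigma\big(\tfrac{1+t}{2}\big)-\tfrac12\sigma(1+t), && |t|\le1. \label{eq:relu}
\end{align}

For a positive integer $n$, let $\Gamma:=\{0,\frac1n,\dots,1\}^d$. This grid divides $[0,1]^d$ into $n^d$ closed cubes of side $1/n$, which we call cells. Put
\[
\rho(t):=\tfrac{1}{2n}\sigma(2nt)=\operatorname{dist}\big(t,\tfrac1n\Z\big),\qquad t\in[0,1].
\]
Our first ingredient replaces the KST.

\begin{lemma}\label{lem:round}
Let $\bx$ be a point of a cell $Q$, and define
\begin{equation}\label{eq:rec}
\bx^0:=\bx,\qquad \by^i:=\bx^i+\rho(\bx^i),\qquad \bx^{i+1}:=\bx^i-\rho(\bx^i),\qquad i\ge0.
\end{equation}
Then all these points lie in $Q$, and at least one of $\by^0,\dots,\by^d$ is a vertex of $Q$.
\end{lemma}

\begin{proof}
For $t$ in a grid interval $[\frac ln,\frac{l+1}n]$, the number $\rho(t)$ is the distance to the nearer endpoint. Hence both of $t\pm\rho(t)$ lie in the interval, and at least one is an endpoint. In particular, the points stay in $Q$. If the $j$th coordinate $y^i_j$ is not an endpoint, then $x^{i+1}_j$ is. Since $\rho$ vanishes there, $y^{i+1}_j,y^{i+2}_j,\dots$ all equal that endpoint. Thus each of the $d$ coordinates disqualifies at most one of the $d+1$ points $\by^0,\dots,\by^d$.
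\end{proof}

For instance, if $n=1$ and $\bx=(\frac14,\frac58)$, then $\by^0=(\frac12,1)$, $\by^1=(0,\frac12)$, and $\by^2=(0,0)$.

Our second ingredient replaces the univariate theorem. It concerns only finitely many points, and its proof is G\"odel's argument \cite{G31}; see also \cite{FLWW26}.

\begin{lemma}\label{lem:store}
For every $v:\Gamma\to[0,1]$, there are an affine function $m:[0,1]^d\to[1,\infty)$ and an integer $w\ge0$ such that $g(\by):=\sigma\big(2w/m(\by)\big)$ satisfies
\[
|g(\bk)-v(\bk)|<2/n\quad\text{for all }\bk\in\Gamma.
\]
\end{lemma}

\begin{proof}
Let $N:=(n+1)^d$, and set
\[
c(\by):=1+\sum_{j=1}^d(n+1)^{j-1}ny_j,\qquad m(\by):=1+N!\,c(\by).
\]
By expansion in base $n+1$, the function $c$ maps $\Gamma$ bijectively onto $\{1,\dots,N\}$. The integers $m(\bk)$, $\bk\in\Gamma$, are pairwise coprime. Indeed, a prime dividing two of them divides their difference $N!\,l$, where $0<l<N$. It therefore divides $N!$, which is impossible because $m(\bk)\equiv1\pmod{N!}$.

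By the Chinese Remainder Theorem, there is an integer $w\ge0$ with
\[
w\equiv r(\bk):=\lfloor m(\bk)v(\bk)/2\rfloor\pmod{m(\bk)}\quad\text{for all }\bk\in\Gamma.
\]
Then $2w/m(\bk)$ differs from $2r(\bk)/m(\bk)\in[0,1]$ by an even integer. Hence $g(\bk)=2r(\bk)/m(\bk)$, which is within $2/m(\bk)<2/n$ of $v(\bk)$.
\end{proof}

\section{Main results}\label{sec:main}

Since $14d+20\le10889d+10887$, the following theorem contains \cite[Theorem 3.1]{MMY24}.

\begin{theorem}\label{thm:main}
For every $f\in C([a,b]^d)$ and $\epsilon>0$, there is a composition $\phi$ of EUAF networks with at most $14d+20$ nonzero parameters such that
\[
|f(\bx)-\phi(\bx)|<\epsilon\quad\text{for all }\bx\in[a,b]^d.
\]
It has the form
\[
\phi=\LL_{\mathrm{out}}\circ\underbrace{T\circ\dots\circ T}_{d+1}\circ\,\LL_{\mathrm{in}},
\]
where $\LL_{\mathrm{in}}$ and $\LL_{\mathrm{out}}$ are affine and $T:\R^{d+1}\to\R^{d+1}$ is an EUAF network of width $2d+2$ and depth $4$. The positions of the parameters that may be nonzero depend only on $d$.
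\end{theorem}

\begin{proof}
Suppose first that $f$ maps $[0,1]^d$ to $[0,1]$. Choose $n\ge\max\{d,4/\epsilon\}$ so large that $f$ varies by less than $\epsilon/2$ on each cell. Lemma~\ref{lem:store} with $v=f|_\Gamma$ gives a function $g=\sigma(2w/m)$, with values in $[0,1]$, such that
\begin{equation}\label{eq:vertex}
|g(\bk)-f(\bx)|<\epsilon\quad\text{whenever $\bk$ is a vertex of a cell containing $\bx$}.
\end{equation}
Since $m$ is affine and $m\ge1$, there is a constant $K>0$ with $|g(\by)-g(\by')|\le K\|\by-\by'\|_1$ on $[0,1]^d$. Define
\[
p(\by):=\sum_{j=1}^d\rho(y_j),\qquad F(\by):=g(\by)-Kp(\by).
\]

\emph{The error.} Let $\bx$ lie in a cell $Q$, and let $\by^0,\dots,\by^d$ be given by \eqref{eq:rec}. If $\by\in Q$ and $\bk$ is a vertex of $Q$ nearest to $\by$, then $p(\by)=\|\by-\bk\|_1$. So, by \eqref{eq:vertex},
\[
F(\by)\le g(\bk)<f(\bx)+\epsilon.
\]
If $\by$ is itself a vertex of $Q$, then also $F(\by)=g(\by)>f(\bx)-\epsilon$. By Lemma~\ref{lem:round}, the upper bound applies to every $\by^i$ and the lower bound to at least one. As $f(\bx)\ge0$, we obtain
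\begin{equation}\label{eq:error}
\big|f(\bx)-\max\{0,F(\by^0),\dots,F(\by^d)\}\big|<\epsilon.
\end{equation}

\emph{The network.} Since $F\le1$, the formula
\[
T(\bx,z):=\big(\bx',\,\max\{z,F(\by)\}\big),\qquad\text{where }\bx':=\bx-\rho(\bx),\quad\by:=\bx+\rho(\bx),
\]
defines a map of $[0,1]^{d+1}$ into itself. If we apply $T$ to $(\bx,0)$ a total of $d+1$ times, the last coordinate becomes the maximum in \eqref{eq:error}.

To realize $T$ on $[0,1]^{d+1}$ by a network, note that $0\le p\le1$ because $n\ge d$. Hence
\[
u:=\frac{g(\by)-Kp(\by)-z}{K+1}\in[-1,1],\qquad \max\{z,F(\by)\}=z+(K+1)\max\{u,0\}.
\]
The table lists the entries of each layer and, in the same order, the numbers of weights and biases they use.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
\text{layer}&\text{entries}&\text{parameters}\\ \hline
1&\bx,\quad z,\quad\sigma(2n\bx)&d+1+d\\
2&\bx',\quad z,\quad\sigma(2n\by),\quad\sigma(1-m(\by))&2d+1+2d+(2d+1)\\
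3&\bx',\quad z,\quad p(\by),\quad g(\by)&d+1+d+2\\
4&\bx',\quad z,\quad\sigma(\frac{1+u}{2}),\quad\sigma(1+u)&d+1+4+4\\
\text{output}&\bx',\quad z+(K+1)\max\{u,0\}&d+3
\end{array}
\]
Each hidden entry is $\sigma$ of an affine function of the preceding layer. Indeed, $x_j$, $x'_j$, $z$, and $p(\by)$ lie in $[0,1]$, so they pass through $\sigma$ unchanged by \eqref{eq:id}. The numbers $y_j$ and $x'_j$ are $x_j\pm\frac1{2n}\sigma(2nx_j)$, and $g(\by)=\sigma\big(2w+2w\,\sigma(1-m(\by))\big)$ by \eqref{eq:inv}. The output is a linear function of layer $4$ by \eqref{eq:relu}. This network has width $2d+2$, depth $4$, and at most $12d+18$ nonzero parameters.

Finally, write a general $f\in C([a,b]^d)$ as $f(\bx)=\alpha+\beta\tilde f\big(\frac{\bx-a\mathbf{1}}{b-a}\big)$, where $\beta>0$ and $\tilde f:[0,1]^d\to[0,1]$. Construct $T$ for $\tilde f$ and $\epsilon/\beta$, and take
\[
\LL_{\mathrm{in}}(\bx):=\Big(\frac{\bx-a\mathbf{1}}{b-a},\,0\Big),\qquad\LL_{\mathrm{out}}(\bx,z):=\alpha+\beta z.
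\]
These maps add at most $2d+2$ nonzero parameters, for a total of $14d+20$.
\end{proof}

The construction in \cite{MMY24} makes $d$ evaluations of a network of width $36(2d+1)$ and $2d+1$ evaluations of a network of width $36$. Ours makes $d+1$ evaluations of a network of width $2d+2$. If every evaluation is charged separately, our count becomes $(12d+20)(d+1)$, compared with $5437(d+1)(2d+1)$ in \cite{SYZ22}.

\begin{remark}\label{rem:depth}
Our evaluations are nested, whereas the composition in \cite{MMY24} has total depth independent of $d$. That property is not part of the statement of \cite[Theorem 3.1]{MMY24}, but it can be recovered as follows.

For $d=1$, merging adjacent affine maps turns $\phi$ into an ordinary EUAF network of width $4$ and depth $8$, which has at most $8+7\cdot20+5=153$ parameters. For general $d$, normalize $f$ as in the proof. By \eqref{eq:rec}, we have $y^i_j=h_i(x_j)$ for continuous functions $h_0,\dots,h_d$ that do not depend on $j$. For $s>0$, the maximum in \eqref{eq:error} is within $s^{-1}\log(d+2)$ of
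\[
\frac1s\log\Big(1+\sum_{i=0}^d\exp\big(sF(h_i(x_1),\dots,h_i(x_d))\big)\Big).
\]
On $[0,1]^d$, the function $F$ is an EUAF network with hidden layers $\big(\sigma(2n\by),\sigma(1-m(\by))\big)$ and $\big(p(\by),g(\by)\big)$, and with at most $3d+5$ nonzero parameters. Fix a large $s$. Working from the outside in, replace $s^{-1}\log(1+t)$, then $e^{st}$, and then $h_0,\dots,h_d$ by univariate networks as above, each accurate on the compact range of its arguments. EUAF networks are globally Lipschitz, so each replacement can be made to change the result as little as we wish. The affine normalizations can be absorbed into the innermost and outermost functions. The resulting composition has total depth $8+2+8+8=26$, and its number of nonzero parameters is at most
\[
153(d+3)+(3d+5)+(d+1)=157d+465.
\]
\end{remark}

The companion lower bound \cite[Theorem 3.3]{MMY24} is already elementary, and we only recall its reason. If the first layer of a network $\phi$ has fewer than $d$ neurons, then its weight matrix annihilates some $\bx\in[-\frac12,\frac12]^d$ having a coordinate equal to $\frac12$, so $\phi(\bx)=\phi(\mathbf{0})$. If $f(\mathbf{0})=0$ and $|f|\ge\gamma>0$ at all points with such a coordinate, the uniform error is therefore at least $\gamma/2$. Thus the linear order in Theorem~\ref{thm:main} is optimal in the sense of \cite{MMY24}.

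\end{document}
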